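# Dense Associative Memory without a Cue

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense associative memory with $N$ binary neurons and an energy function of degree $n$ keeps about $N^{n-1}/\ln N$ random patterns stable. Krotov and Hopfield measured this capacity by starting the network in random states and counting the runs that end on a memory. We determine how this experiment can fall short of the capacity. The results concern random binary patterns, the unrectified power energy of fixed degree $n\ge3$, asynchronous updates in cyclic order, and the limit of large $N$. With a fixed number of sweeps (at least two), the largest number of patterns for which a random start finds a memory lies between $N(\ln N)^{n-7}$ and $N(\ln N)^{n+1}$, up to constants. If the network runs until it stops, this number is at most $N^{n/3+O(\sqrt n)}$, which is polynomially smaller than the capacity for every $n\ge13$. Above that bound, almost every initial state flows to a spurious minimum that is nearly orthogonal to all the memories. For $3\le n\le12$ the comparison with capacity at unlimited time remains open.

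## 1 Introduction

An associative memory [1] stores patterns as minima of an energy function and retrieves them by moving downhill. Two different demands can be made of such a network. The stored patterns should be stable, and the downhill motion should lead to them rather than to spurious minima. Dense associative memory [2] meets the first demand very well: each additional order of interaction multiplies the number of stable patterns by the number of neurons.

Appendix B of [2] suggests that the second demand is met at no extra cost. There the network is started in a completely random state and updated until convergence. The number of memories at which half of the runs end on a memory is denoted by $K_{1/2}$. For the cubic energy and $50\le N\le200$, the measured $K_{1/2}$ agrees with the theoretical capacity. If this agreement persisted in large networks, the basins of the memories would fill the configuration space for as long as the memories are stable. Does it persist? How much does a higher power help the network to find its memories?

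These questions are not settled by the theory of retrieval from a cue. A cue with overlap proportional to $N$ belongs to an exponentially small part of the configuration space. A random start requires following a deterministic trajectory through a glassy landscape, possibly for a long time, while it becomes correlated with every stored pattern.

This paper carries out such an analysis for random binary memories and the unrectified power energy. When the number of sweeps is bounded, raising the power adds only logarithmic factors to a threshold that is linear in $N$. When the number of sweeps is unlimited and $n\ge13$, the threshold is still polynomially smaller than the capacity. Both upper bounds come from one mechanism: the contribution of a single memory to the observed energy differences can be exactly imitated by the remaining memories.

## 2 Associative memory with a random initial state

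The network stores $K$ independent uniformly random memories $\xi^\mu\in\{\pm1\}^N$ and has the energy

$$E(\sigma)=-\sum_{\mu=1}^K(\xi^\mu\cdot\sigma)^n .$$

Let $\sigma^i$ be the state $\sigma$ with neuron $i$ flipped. The *gain* of this flip is

$$E(\sigma)-E(\sigma^i)=\sum_\mu P_{\sigma,i}(\xi^\mu),\qquad P_{\sigma,i}(w)=(w\cdot\sigma^i)^n-(w\cdot\sigma)^n. \tag{1}$$

Neurons are updated one at a time in cyclic order, and a neuron flips exactly when its gain is positive. This is the energy-based rule of [2]. A *sweep* consists of $N$ updates. The initial state is uniform and independent of the memories. Gains are integers, so the network stops after at most $2KN^n$ flips.

Throughout, $n\ge3$ is fixed and $K\le N^n$. Positive constants $c,C$ depend only on $n$ and may change from line to line. "With high probability" means with probability tending to one as $N\to\infty$. For even $n$ a memory is identified with its negative. A state is called *unrelated* if

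$$|\xi^\mu\cdot\sigma|<R:=\sqrt{10\,nN\ln N}\quad\text{for all }\mu .$$

The capacity calculated in [2], in agreement with the scaling found in [3, 4], is

$$K^{\max}\approx\frac{N^{n-1}}{2(2n-3)!!\,\ln N}. \tag{2}$$

Rigorous results on stability and on retrieval from a cue appear in [5, 6, 7], and a dynamical mean-field theory appears in [8]. The closest result for a random start is due to Wu and Zhou [9]. They treat synchronous power iteration on the sphere, with Gaussian patterns and even $n$, and prove failure during a polynomial number of steps. Their theorem does not describe the final state. Wein [10] gives evidence, in the form of lower bounds for low-degree polynomials, that efficient algorithms cannot extract a pattern when $K\gg N^{n/2}$.

What should one expect? A heuristic answer follows from the rescaled overlaps $x_\mu=\xi^\mu\cdot\sigma/\sqrt N$. Memory $\mu$ biases an update by about $x_\mu^{n-1}/\sqrt K$, so it increases its own overlap by about $\sqrt{N/K}\,x_\mu^{n-1}$ per sweep. The largest initial overlap is about $\sqrt{2\ln K}$. It runs away within a sweep if $K\lesssim N(\ln N)^{n-2}$. For $n=3$ and $50\le N\le200$, this expression and (2) differ by less than a factor of two. For large $N$ they are very different.

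**Theorem 1 (limited time).** *Let $n\ge3$.*

*(a) If $\sqrt N\le K\le N(\ln N)^{n-7}$, then with high probability the network reaches a memory within two sweeps and stays there.*

*(b) If $K\ge C\,SN(\ln N)^{n+1}$, then with high probability every state visited in the first $S$ sweeps is unrelated. Here $S\ge1$ may depend on $N$.*

**Theorem 2 (unlimited time).** *Let*

$$\kappa_n=\min_{1\le k\le n-1}\ \frac13\Big(n+7+k+\frac{5(n-1)}{k}\Big)=\frac n3+O(\sqrt n),$$

*where $k$ is an integer, and fix $\varepsilon>0$. If $N^{\kappa_n+\varepsilon}\le K\le N^n$, then with high probability every state that the network visits is unrelated, including the local minimum at which it stops.*

The choice $k=8$ shows that $\kappa_n<n-1$ for all $n\ge13$. For the powers $n=20$ and $n=30$ used in [2], one has $\kappa_n=15.5$ and $\kappa_n<20.4$, while the capacity exponents are $19$ and $29$. For large $n$ one also has $\kappa_n<n/2$, so the failure begins below the conjectured computational threshold.

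The probabilities refer to both the memories and the initial state. By Markov's inequality, the conclusions also hold for a typical set of memories and all but a vanishing fraction of initial states. In particular $K_{1/2}\le N^{\kappa_n+o(1)}$.

Theorem 1(a) is proved in Appendix A. The main text is devoted to the two upper bounds.

## 3 Hiding one memory among the others

It is convenient to give the network more freedom than it has. A *query* is an integer-valued polynomial $P$ of degree at most $n$ on $\{\pm1\}^N$ with $|P|\le2N^n$. Its *answer* is the exact value of $\sum_\mu P(\xi^\mu)$. By (1), an update needs one query. A *procedure* chooses each query using the earlier answers, independent randomness, and unlimited computation. For a set of patterns, write $\mathrm{vol}(W)=2^{-N}|W|$.

**Theorem 3.** *Suppose that a procedure makes at most $Q\le cK/(\ln N)^{n+1}$ queries and then names a set $W$ with $\mathrm{vol}(W)\le\eta$. The probability that $W$ contains a memory is at most $11K\eta+22N^{-n}$.*

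*In particular, if the procedure lists at most $N^{3n}$ states, then with high probability all of them are unrelated.*

Query bounds for a signal in independent Gaussian noise are proved by a change of measure in [11, 12]. Here the only noise is the discrete contribution of the other memories. The idea of hiding one record behind the others goes back to noiseless privacy [13]. Some restriction on the queries is necessary, since slightly more than logarithmically many unrestricted exact counts can single out a record [14].

The key step shows that a sum of many random terms can be shifted at little cost in probability.

**Lemma 1.** *Let $\phi:\{\pm1\}^N\to\mathbb Z^t$ have components of degree at most $n$. Let $p_j$ be the law of the sum of $\phi$ over $j$ independent uniform patterns. Suppose that $p_m$ is supported on at most $e^h$ points and that $p_{2m}(s)\ge e^{-3h}$.*

*Then there are a pattern $w_0$ and a function $d:\mathbb Z^t\to[0,1]$, with $d(0)=0$, $d(-a)=d(a)$ and $d(a+b)\le d(a)+d(b)$, such that:*

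*(i) if $d(a)\le\frac12$, then $p_{2m}(s+a)\ge p_{2m}(s)/(2e)$;*

*(ii) under the uniform measure, $\psi(w)=d(\phi(w)-\phi(w_0))$ satisfies $\|\psi\|_q\le Cq^{n/2}\sqrt{h/m}$ for every $q\ge1$.*

*Proof.* Condition $2m$ independent patterns on their $\phi$-values having sum $s$. Let $Y$ be the sum over the first $m$ of them, and put $f=p_m$. The law of $Y$ is

$$\nu(y)=f(y)f(s-y)/p_{2m}(s).$$

Let $Z=\ln f(Y)+U$, where $U$ is independent and uniform on $[0,1]$. Define $d(a)$ as the total variation distance between the laws of $(Y+a,Z)$ and $(Y,Z)$. Symmetry and subadditivity are immediate.

The relation $Z-\ln f(Y)\in[0,1]$ holds surely. If $d(a)\le\frac12$, the same relation with $Y+a$ in place of $Y$ has probability at least $\frac12$, and it implies $f(Y+a)\ge f(Y)/e$. Since

$$p_{2m}(s+a)=\sum_y f(y+a)f(s-y)\ge p_{2m}(s)\,\mathbb E\,\frac{f(Y+a)}{f(Y)},$$

this proves (i).

*The mean of $\psi$.* Let $u$ be the first pattern and $v$ the last. Given $Y=y$ they are independent, with densities $g_y$ and $g_{s-y}$ relative to the uniform measure, where

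$$g_y(u)=p_{m-1}(y-\phi(u))/f(y).$$

Conditioning $m$ independent patterns on an event of probability $f(y)$ creates relative entropy $\ln(1/f(y))$. By superadditivity and symmetry, a single pattern carries at most a fraction $1/m$ of it, as in [15]. Compare the law of $(u,v,Y)$ with the product law, under which $u,v$ are uniform, $Y$ has law $\nu$, and all three are independent. The relative entropy is at most

$$\frac1m\,\mathbb E\ln\frac1{f(Y)f(s-Y)}=\frac{\text{entropy}(\nu)+\ln(1/p_{2m}(s))}{m}\le\frac{4h}m .$$

By Pinsker's inequality the total variation distance is at most $\delta=\sqrt{2h/m}$.

Now exchange $u$ and $v$. This preserves the conditioned law and changes $(Y,Z)$ into

$$Y'=Y+\phi(v)-\phi(u),\qquad Z'=\ln f(Y')+U.$$

Because $Y-\phi(u)=Y'-\phi(v)$, we have $f(Y')/f(Y)=g_Y(u)/g_{Y'}(v)$. The inequality $g\min(1,|\ln g|)\le2|g-1|$ gives $\mathbb E\min(1,|\ln g_Y(u)|)\le4\delta$, and the same holds for $g_{Y'}(v)$. Therefore the laws of $(u,v,Y',Z)$ and $(u,v,Y',Z')$ are within $8\delta$ of each other.

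The second of these is within $\delta$ of the product law. The first is within $\delta$ of the product law with $Y$ shifted by $\phi(v)-\phi(u)$. Hence $\mathbb E\,d(\phi(v)-\phi(u))\le10\delta$ for independent uniform $u,v$. Some choice of $w_0$ then gives $\|\psi\|_1\le10\delta$.

*The higher moments.* We use interpolation on a random subcube, a device from the local correction of polynomials [16, 17]. Assign the coordinates independently and uniformly to $b$ blocks, and draw an independent uniform pattern $w'$. For a set $J$ of blocks, let $w_J$ agree with $w$ on $J$ and with $w'$ elsewhere. Then $\phi(w_J)$ has degree at most $n$ in the indicator variables of $J$, so

$$\phi(w)-\phi(w_0)=\sum_{|I|\le n}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\big(\phi(w_J)-\phi(w_0)\big).$$

There are at most $(2b+1)^n$ terms. Given $w$, the pattern $w_J$ is a copy of $w$ with correlation $|J|/b$. Subadditivity and averaging give

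$$\psi\le\sum_{I}\sum_{J}T_{|J|/b}\,\psi,$$

where $T_\rho$ is the noise operator. The hypercontractive inequality [18] states that $\|T_\rho\psi\|_q\le\|\psi\|_2$ for $q\ge2$ and $0\le\rho\le(q-1)^{-1/2}$. With $b=\lceil n\sqrt q\rceil$ we obtain $\|\psi\|_q\le Cq^{n/2}\|\psi\|_2$. The case $q=4$, together with $\|\psi\|_2\le\|\psi\|_1^{1/3}\|\psi\|_4^{2/3}$, gives $\|\psi\|_2\le C\|\psi\|_1$. This proves (ii). ∎

Lemma 1 concerns fixed queries. To allow adaptive ones, we let two groups of memories take turns in hiding $\xi^1$.

*Proof of Theorem 3.* We may assume that the procedure is deterministic and makes exactly $Q\ge1$ queries. A sum of one query over a given set of memories takes at most $4KN^n+1\le N^{3n}$ values. Put

$$h=3nQ\ln N,\qquad q=3n\ln N,\qquad m=\lfloor (K-1)/4\rfloor,$$

and select two disjoint groups of $2m$ memories among $\xi^2,\dots,\xi^K$.

Let $\phi_t$ be the vector of the first $t$ queries. Let $s_t$ be its sum over the first group if $t$ is even, and over the second group if $t$ is odd. With the laws $p_j$ computed for $\phi_t$ regarded as fixed, define $B_0=\emptyset$ and

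$$B_t=\big\{w:\ p_{2m+1}(s_t+\phi_t(w))<p_{2m}(s_t)/11\big\}.$$

Suppose that $p_{2m}(s_t)\ge e^{-3h}$. For small $c$, Lemma 1 gives $\|\psi\|_q\le1/(4e)$, so $\psi\le\frac14$ outside a set of volume $e^{-q}$. If $\psi(w)\le\frac14$, then

$$p_{2m+1}(s_t+\phi_t(w))=\mathbb E_{w'}\,p_{2m}\big(s_t+\phi_t(w)-\phi_t(w')\big)\ge\frac{p_{2m}(s_t)}{4e},$$

and so $w\notin B_t$. There are at most $e^{2h}$ possible pairs $(\phi_t,s_t)$, so the supposition fails with probability at most $e^{-h}$. Consequently

$$\mathbb E\,\mathrm{vol}(B_t)\le2N^{-3n}. \tag{3}$$

Next let $V$ be any set of patterns determined by the first $t$ answers and by the group that is *not* used in $s_t$. We claim that

$$\mathbb P(\xi^1\in V\setminus B_t)\le11\,\mathbb E\,\mathrm{vol}(V). \tag{4}$$

Fix all memories other than $\xi^1$ and the group used in $s_t$, and fix a sequence of $t$ answers. This fixes $\phi_t$ and $V$. Let $z$ be the vector of answers minus the contribution of the fixed memories.

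Given $\xi^1=w$, these answers occur exactly when the group sum equals $z-\phi_t(w)$. This has probability $p_{2m}(z-\phi_t(w))$. If $w\notin B_t$, that probability is at most $11\,p_{2m+1}(z)$. The number $p_{2m+1}(z)$ is the probability of the same answers without conditioning on $\xi^1$. Summing over $w\in V$ with weight $2^{-N}$, and then over the answers, proves (4).

The first $t$ answers determine $\phi_{t+1}$, so (4) applies to $V=B_{t+1}$. At $t=Q$ it applies to $V=W$. Since $B_0$ is empty, (3) gives

$$\mathbb P(\xi^1\in W)\le\mathbb P(\xi^1\in W\setminus B_Q)+\sum_{t<Q}\mathbb P(\xi^1\in B_{t+1}\setminus B_t)\le11\eta+22QN^{-3n}.$$

A union bound over the memories proves the first statement. For the second, let $W$ consist of the patterns whose overlap with some listed state is at least $R$ in absolute value. Hoeffding's inequality gives $\eta\le2N^{3n}N^{-5n}$. ∎

## 4 The case of a limited number of updates

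Theorem 1(b) now follows at once. The first $S$ sweeps are a procedure with $SN$ queries, which lists the states that it visits. The argument does not depend on the order of updates, and it applies equally to thermal noise, annealing and restarts. At the capacity (2), each of these needs at least $cN^{n-2}/(\ln N)^{n+2}$ sweeps to find a memory.

To remove the limit on time, we use the fact that the network has little energy to lose while it remains unrelated. For fixed $\sigma$, the terms $(\xi^\mu\cdot\sigma)^n\,\mathbf 1\{|\xi^\mu\cdot\sigma|<R\}$ are independent and bounded by $R^n$, and their mean does not depend on $\sigma$. Apply Hoeffding's inequality and a union bound over $\sigma$. With high probability, the energies of all unrelated states lie in an interval of length

$$\Delta=4R^n\sqrt{KN}=K^{1/2}N^{(n+1)/2+o(1)}. \tag{5}$$

This already suffices for a slightly modified network. The typical size of a gain is $\sqrt K\,N^{(n-1)/2}$. Suppose that a neuron flips only if its gain exceeds $\tau$ times this amount, where $0<\tau\le1$.

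**Corollary.** *If $K\ge C\tau^{-1}N^2(\ln N)^{3n/2+1}$, then with high probability the modified network stops at an unrelated state.*

*Proof.* By Theorem 3, the first $cK/(\ln N)^{n+1}$ updates visit only unrelated states. By (5) they contain at most $C\tau^{-1}N(\ln N)^{n/2}$ flips. Hence they contain $N$ consecutive updates without a flip, and the network has stopped. ∎

For fixed $\tau$, this threshold is far below the capacity for every $n\ge4$.

## 5 The case of unlimited time

The original rule accepts arbitrarily small positive gains, and (5) then allows far more flips than Theorem 3 can handle. However, a query that is a linear combination of earlier queries need not be asked. It is therefore enough to bound the dimension spanned by the queries.

Let $k$ attain the minimum in Theorem 2, and put $\theta=1+(n-1)/k$, so that $3\kappa_n=n+k+2+5\theta$. For a set of states $X$, let $D_j(X)$ be the dimension of the space of polynomials of degree at most $j$ restricted to $X$. Write $\sigma_I=\prod_{i\in I}\sigma_i$.

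**Lemma 2.** *If $D_k(X)\le N$, then the polynomials $P_{\sigma,i}$ with $\sigma\in X$ and $i\le N$ span a space of dimension at most $Q_1=CN^\theta$.*

*Proof.* Expand $(w\cdot\sigma)^n=\sum_{|I|\le n}c_Iw_I\sigma_I$. Then $\sigma_iP_{\sigma,i}=-2\sum_{I\ni i}c_Iw_I\sigma_{I\setminus i}$, so the dimension is at most $N\,D_{n-1}(X)$.

Order the monomials by degree and then lexicographically. Keep a set $I$ if $\sigma_I$, restricted to $X$, is not a combination of earlier monomials. Multiplying a dependence by $\sigma_i$ shows that subsets of kept sets are kept. If $f_j$ counts the kept sets of size $j$, then $D_j=f_0+\dots+f_j$.

The Kruskal–Katona theorem in Lovász's form [19] states that, for such a family, $f_j=\binom xj$ with real $x\ge j\ge k$ implies $f_k\ge\binom xk$. Thus $f_j\le Cf_k^{j/k}$, and $D_{n-1}(X)\le CN^{(n-1)/k}$. ∎

A flip $\sigma\to\sigma^i$ defines the linear functional $g\mapsto g(\sigma^i)-g(\sigma)$ on polynomials of degree at most $k$. Call a flip *new* if its functional is linearly independent of those of the earlier flips in the run. For the set $X$ of visited states, $D_k(X)$ is one plus the number of new flips. Put $r=\lfloor N/2\rfloor$.

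**Lemma 3.** *Under the assumptions of Theorem 2, there is an integer*

$$G=K^{1/4}N^{(n-k-\theta)/4+o(1)}$$

*with the following property. With high probability, no run, started from any state and any position in the cycle, makes $r$ new flips while gaining at most $G$ in total.*

*Proof of Theorem 2, given Lemma 3.* Simulate the network, asking a query only when it is linearly independent of the earlier ones. Stop at convergence, or when more than $Q=\lfloor cK/(\ln N)^{n+1}\rfloor$ queries would be needed. At most $2KN^n+1$ states are visited, so by Theorem 3 all of them are unrelated with high probability.

By (5), the trajectory splits into at most $\Delta/G+1$ pieces, each with total gain at most $G$. By Lemma 3 each piece has $D_k\le r$. By Lemma 2, all queries at all visited states span a space of dimension at most

$$Q_1(\Delta/G+1)=K^{1/4}N^{(n+k+2+5\theta)/4+o(1)}=K^{1/4}N^{3\kappa_n/4+o(1)}.$$

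Since $K\ge N^{\kappa_n+\varepsilon}$, this is less than $Q$. The simulation therefore ended because the network converged. ∎

### Relationship to a network with a perturbed energy

It remains to prove Lemma 3. In the smoothed analysis of local search [20, 21], independent noise in the couplings makes it unlikely that many linearly independent gains are all small. Our couplings are not independent. Lemma 1, however, lets us add independent noise at the cost of a constant factor in probability.

The first flip of any neuron is new. Up to its $r$-th new flip, a run therefore changes only neurons in some set $A$ of size $r$. Fix $A$, the initial state $\sigma^0$ and the position in the cycle. There are at most $N4^N$ choices. Freeze the neurons outside $A$, and let $\mathcal F$ be the event that this restricted run makes $r$ new flips with total gain at most $G$. It suffices to show that $\mathbb P(\mathcal F)=o(1/(N4^N))$.

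Set

$$h=3nQ_1\ln N,\qquad L=\lceil N\ln^2N\rceil,\qquad B=\lfloor\sqrt N\rfloor,$$

$$\Lambda=\Big\lfloor \frac{c\sqrt{K/h}}{L}\Big\rfloor,\qquad M=\Lambda B^{n-k},\qquad G=\lfloor c\sqrt{NM}\rfloor .$$

Since $\kappa_n>2+\theta$, we have $\Lambda\to\infty$, and $G$ has the stated size.

*Step 1: the perturbation.* Choose $j$ uniformly in $\{1,\dots,k\}$. Assign the neurons of $A$ independently and uniformly to blocks $A_1,\dots,A_j$, and draw uniform signs $u_i$. Put

$$\pi(\sigma)=2^nn!\prod_{l=1}^j\ \sum_{i\in A_l}u_i\sigma_i .$$

Let $g=\sum_{l=1}^L\lambda_l\pi_l$, where the $\pi_l$ are copies of $\pi$, the $\lambda_l$ are uniform in $\{1,\dots,M\}$, and all are independent. Let $\tilde{\mathbb P}$ refer to the restricted run with the energy $E-g$. We claim that

$$\mathbb P(\mathcal F)\le4e\,\tilde{\mathbb P}(\mathcal F)+e^{-2h}. \tag{6}$$

By Lemma 2, $\mathcal F$ is decided by a procedure with at most $Q_1$ queries. If $K$ is odd, condition on one memory and subtract its contribution, so that an even number $2m$ remain. The answer sequences of probability less than $e^{-3h}$ have total probability at most $e^{-2h}$.

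Fix any other answer sequence $s$, with queries $\phi$, and apply Lemma 1. A perturbation $g$ shifts the answers to these queries by a vector $a(g)$ that is linear in $g$. For $g=(w\cdot\sigma)^n$ this vector is $\phi(w)$. It depends on $w$ only through the coordinates in $A$ and the outside overlap $\sum_{i\notin A}w_i\sigma^0_i$.

We now use the polarization identity, which for $n=3$ underlies the XOR network of [2]:

$$\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\,(y+\epsilon_1z_1+\dots+\epsilon_nz_n)^n=2^nn!\,z_1\cdots z_n .$$

Take $z_1,\dots,z_j$ to be the block sums in $\pi$, and take $z_{j+1},\dots,z_n$ to be fixed integers in $[0,B]$. Let $y$ be uniform among the integers in $[-B,B]$ for which $y+z_{j+1}+\dots+z_n$ has the parity of $N-r$.

Each term is then $(w\cdot\sigma)^n$ for a pattern $w$ that is uniform on $A$. Its outside overlap is independent of its coordinates in $A$, and its law has density at most $C$ relative to that for a uniform pattern. The signs of the terms sum to zero, so $\phi(w_0)$ cancels. Subadditivity and Lemma 1(ii) give

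$$\mathbb E\,d\big(a(z_{j+1}\cdots z_n\,\pi)\big)\le C\sqrt{h/K}.$$

By expansion in base $B$, every integer from $1$ to $M$ is a sum of at most $\Lambda+n$ such products. For small $c$ it follows that

$$\mathbb E\,d(a(g))\le CL\Lambda\sqrt{h/K}\le\tfrac14 .$$

Thus $d(a(g))\le\frac12$ with probability at least $\frac12$, and Lemma 1(i) gives

$$\mathbb E\,p_{2m}(s-a(g))\ge p_{2m}(s)/(4e).$$

The left side is the probability of the answers $s$ in the perturbed network. On the states considered, $g$ is a linear combination of functions $(w\cdot\sigma)^n$, so it respects every linear relation among the queries. The same answers therefore describe the same run. Summing over $s$ proves (6).

*Step 2: prescribed gains are unlikely.* Let $\mathcal L$ be a nonzero functional on polynomials of degree at most $k$ in the neurons of $A$, vanishing on constants. Choose $I$ with $\mathcal L(\sigma_I)\ne0$. With probability at least $k^{-k-1}$, we have $j=|I|$ and the elements of $I$ fall in different blocks. Then $\mathcal L(\pi)$ is a nonzero multilinear polynomial of degree at most $k$ in $u$. Such a polynomial is nonzero on at least a fraction $2^{-k}$ of the cube [18]. Hence $\mathbb P(\mathcal L(\pi)\ne0)\ge c$.

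Now take $r$ linearly independent functionals of this kind, and reveal the columns of the matrix $(\mathcal L_i(\pi_l))$ one at a time. Until the rank is $r$, each column increases it with probability at least $c$. The rank is therefore $r$ except with probability $e^{-cL}\le M^{-r}$. When it is $r$, prescribing the numbers $\mathcal L_i(g)$ determines $r$ of the $\lambda_l$ in terms of the others. Any prescribed values thus have probability at most $2M^{-r}$.

*Step 3: counting the runs.* Fix the memories. The perturbed gains are integers. On $\mathcal F$, the run up to its $r$-th new flip therefore has at most $G$ flips and at most $NG$ updates. Record only the times and the gains of the new flips. There are at most $\binom{NG}r\binom Gr$ records.

The record determines the run, as follows.

- At a recorded time the neuron flips. Its recorded gain reveals the value of its functional on $g$.
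- At any other time, suppose that the proposed functional lies in the span of the earlier recorded ones. Then its value on $g$ is known, and so is the decision.
- Otherwise the neuron does not flip, since the flip would be new and would have been recorded.

Each record that can occur thus prescribes the values of $r$ independent functionals on $g$. By Step 2,

$$\tilde{\mathbb P}(\mathcal F)\le2M^{-r}\binom{NG}r\binom Gr\le2\Big(\frac{CG^2}{NM}\Big)^r\le2\cdot100^{-r},$$

provided that the constant in $G$ is small. Together with (6) and $h\ge N\ln N$, this proves Lemma 3. ∎

## 6 Discussion and conclusions

What does the experiment with random initial states measure? It measures the total volume of the basins, which is decided at overlaps of order $\sqrt{N\ln N}$. The capacity is decided at overlaps of order $N$. Raising the power strengthens a memory at the second scale much more than at the first. For $n\ge13$ this produces a polynomially wide range below the capacity in which the basins of all the memories together occupy a vanishing fraction of the configuration space.

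Three results were obtained for random binary memories and the power energy. First, with a bounded number of sweeps, recall without a cue works up to $N(\ln N)^{n+O(1)}$ memories. Second, with unlimited time it fails above $N^{n/3+O(\sqrt n)}$ memories. Third, no procedure that adaptively reads fewer than $cK/(\ln N)^{n+1}$ exact gains is likely to find a memory.

The exponent $\kappa_n$ is not claimed to be optimal. The heuristic of Section 2 suggests that $K_{1/2}=N^{1+o(1)}$ for every $n\ge3$, even with unlimited time. This is not proved here. For $3\le n\le12$, including the cubic case simulated in [2], the separation from capacity requires a limit on the number of sweeps or, when $n\ge4$, the modified rule of Section 4. Rectified energies are not covered, because Lemmas 1 and 2 use the degree of the polynomial. Trained memories are not covered either.

## Appendix A. Details of recall in two sweeps

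We prove Theorem 1(a) by showing that the largest initial overlap wins. This mechanism is familiar from power iteration on orthogonal tensors [22].

By symmetry, start from $\sigma=(1,\dots,1)$. Let $x_\mu(t)$ be the rescaled overlap after $t$ updates. Write $[x]=|x|$ for even $n$ and $[x]=\max(x,0)$ for odd $n$. Put

$$\ell=\sqrt{\ln N},\qquad p=n-2,\qquad T=\lceil C_0\sqrt{KN}\,\ell^{-p}\rceil,$$

where $C_0$ is a large constant. The assumption on $K$ gives $T\le CN\ell^{-5}$.

**The initial state.** The following hold with high probability.

1. Every sum of $\xi_i^\mu$, or of $\xi_i^\mu\xi_i^\nu$ with $\mu\ne\nu$, over an interval $J$ of neurons has absolute value at most $C\ell\sqrt{|J|}$.
2. The empirical law of the $x_\mu(0)$ converges to the standard Gaussian law, together with its moments.
3. All but a fraction $e^{-\sqrt\ell/4}$ of the memories have $|x_\mu(0)|\le\ell^{1/4}$. We call these the *bulk*.

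The largest $[x_\mu(0)]$ lies between $\ell/2$ and $C\ell$ with high probability. Relabel so that it is $x_1(0)$, changing the sign of $\xi^1$ if necessary for even $n$.

Fix a small $\gamma>0$. The normal approximation to binomial tails gives, uniformly for $1\le u\le C\ell$,

$$\mathbb P([x_\mu(0)]>u+\gamma/\ell)\ge(1-C\gamma-o(1))\,\mathbb P([x_\mu(0)]\ge u)$$

for each memory before relabeling. Apply this with $u$ equal to the largest of the other $K-1$ values, and sum over $\mu$. The leader is then ahead by at least $\gamma/\ell$ with probability $1-C\gamma-o(1)$. We work on this event and let $\gamma\to0$ at the end.

**One update.** Let $t\le N/2$. Condition on the initial overlaps and on the first $t-1$ coordinates of all memories. The entries $\xi_t^\mu$ are then independent, with means

$$m_\mu=\frac1{N-t+1}\sum_{i\ge t}\xi_i^\mu=O(\ell/\sqrt N).$$

Dividing the negative of the gain by $2nN^{(n-1)/2}$, we find that neuron $t$ flips when

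$$\zeta=\sum_\mu(a_\mu\xi^\mu_t-b_\mu)<0,$$

where $a_\mu$ and $b_\mu$ depend only on $x_\mu=x_\mu(t-1)$ and satisfy

$$a_\mu=x_\mu^{n-1}+O\Big(\frac{(1+|x_\mu|)^{n-3}}N\Big),\qquad b_\mu=O\Big(\frac{(1+|x_\mu|)^{n-2}}{\sqrt N}\Big).$$

Put $\zeta_\mu=\zeta-a_\mu\xi_t^\mu$ and, using conditional probabilities,

$$I_\mu(t)=\mathbb P(\zeta_\mu<a_\mu)-\mathbb P(\zeta_\mu<-a_\mu).$$

The conditional mean of the increment of $x_\mu$ is $(I_\mu+O(|m_\mu|))/\sqrt N$. By Azuma's inequality, with high probability, for all $\mu$ and all $t\le T$,

$$x_\mu(t)=x_\mu(0)+N^{-1/2}\sum_{s\le t}I_\mu(s)+O(\ell^{-3/2}). \tag{7}$$

Call a time *regular* if $|x_\mu|\le\ell^4$ for all $\mu\ne1$ and every bulk overlap is within $\ell^{-1/4}$ of its initial value. Let $\zeta'$ be the part of $\zeta$ with $\mu\ne1$. At regular times up to $T$ it has the following three properties.

*Its variance is $((2n-3)!!+o(1))K$.* This follows from facts 2 and 3, which also give $\sum_{\mu\ne1}|a_\mu|^j\le CK$ for $j\le4$.

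*Its mean is $o(\sqrt K)$.* Fix $t\le T$ and a state equal to $+1$ on all neurons $i\ge t$. The quantity $a_\mu m_\mu-b_\mu$ is proportional to the average of $P_{\sigma,i}(\xi^\mu)$ over $i\ge t$. Over the random memories, these quantities are independent, with mean zero and variance $O(1/N)$.

Truncate each of them to the event that $|x_\mu|$ and $\sqrt N|m_\mu|$ are at most $2\ell^{1/4}$. Apply Bernstein's inequality and a union bound over the at most $T2^T$ choices of time and state. With high probability, all the truncated sums are bounded in absolute value by

$$C\Big(Ke^{-\sqrt\ell/2}+\sqrt{KT}+T\ell^{n/4}\Big)\Big/\sqrt N=o(\sqrt K).$$

At a regular time no bulk term is truncated. The remaining terms contribute $o(\sqrt K)$ by fact 3.

*Its distribution function is within $o(K^{-1/2})$ of the Gaussian one with the same mean and variance.* Let $\chi$ and $\chi_0$ be the two characteristic functions. For any fixed $\Omega$, Esseen's smoothing inequality [23] bounds the distance by

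$$C\int_{-\Omega}^{\Omega}\frac{|\chi(\omega)-\chi_0(\omega)|}{|\omega|}\,d\omega+\frac C{\Omega\sqrt K}.$$

For $|\omega|\le\ell^2/\sqrt K$, the cumulant expansion gives $|\chi-\chi_0|\le CK(\ell N^{-1/2}|\omega|^3+\omega^4)$. In the rest of the range,

$$|\chi(\omega)|\le\exp\Big(-c\sum_{\mu\ne1}\sin^2(a_\mu\omega)\Big)\le e^{-c_\Omega K\omega^2},$$

because the empirical law of the $a_\mu$ converges to a continuous law. The integral is thus $o(K^{-1/2})$, and $\Omega$ is arbitrary.

The three properties survive the removal of one term. They also survive the inclusion of the term $\mu=1$ while $|x_1|\le2\ell^9$. Conditioning on $\xi_t^1$ shows that at regular times

$$|I_\mu|\le C(1+|x_\mu|^{n-1})/\sqrt K\qquad(\mu\ne1). \tag{8}$$

By (7) and (8), bulk overlaps move by $O(\ell^{-1/2})$ up to time $T$, as long as regularity holds. So only the condition $|x_\mu|\le\ell^4$ needs further checking.

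**The leader separates.** Let $t_1$ be the first time at which $x_1\ge\ell^9$. At earlier regular times, the Gaussian approximation gives

$$I_\mu(t)=K^{-1/2}\big(\lambda_t\,x_\mu^{n-1}+o(1)\big).$$

Here $\lambda_t$ is the same for all $\mu$ and lies between two positive constants that do not depend on $C_0$. With $\delta_s=\lambda_s/\sqrt{KN}$, equation (7) becomes

$$x_\mu(t)=x_\mu(0)+\sum_{s\le t}\delta_s\,x_\mu(s-1)^{n-1}+o(1/\ell). \tag{9}$$

Put $\Theta_t=p\sum_{s\le t}\delta_s$. The leader dominates the recursion $x\mapsto x+\delta_sx^{n-1}$ started at $x_1(0)-o(1/\ell)$. Each step of this recursion lowers $x^{-p}$ by at least $(1-N^{-1/2})p\delta_s$. Since $x^{-p}$ stays positive,

$$\Theta_t\le\big(x_1(0)-o(1/\ell)\big)^{-p}\qquad(t\le t_1).$$

For large $C_0$ this forces $t\le T/2$.

For $\mu\ne1$, put $\bar x=x_1(0)-\gamma/(2\ell)$. Then (9) gives

$$[x_\mu(t)]\le\bar x+\sum_{s\le t}\delta_s[x_\mu(s-1)]^{n-1}.$$

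For odd $n$, this is obtained by applying (9) from the last time at which $x_\mu$ became positive. Comparison with the differential equation yields

$$[x_\mu(t)]\le(\bar x^{-p}-\Theta_t)^{-1/p}\le(C\ell^n/\gamma)^{1/p}=O(\ell^3/\gamma).$$

For odd $n$ the drift in (9) is nonnegative, so $x_\mu(t)\ge-C\ell$ as well. By induction, all times up to $t_1$ are regular and $t_1\le T/2$.

**The leader grows.** Let $t_2$ be the first time at which $x_1\ge K^{1/3}$. At regular times after $t_1$,

$$I_1\ge c\min\big(1,\ x_1^{n-1}/\sqrt K\big).$$

By (7), doubling $x_1$ from the value $x$ takes at most $C\sqrt N(x+\sqrt K\,x^{-p})$ updates. Hence

$$t_2-t_1\le C\sqrt{KN}\,\big(K^{-1/6}+\ell^{-9p}\big)=o(T).$$

By (8), the other overlaps move by $o(1)$ during this period, since $4(n-1)<9(n-2)$. Regularity therefore persists up to $t_2\le T$.

**The memory is completed.** We show by induction that every later update of a neuron $i$ sets $\sigma_i=\xi^1_i$. As long as this holds, $x_1$ does not decrease.

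For $\mu\ne1$, fact 1 gives $x_\mu=x_\mu(t_2)+O(\ell)$ in the rest of the first sweep. After update $t\le t_2$ of the second sweep, it gives $x_\mu=x_\mu(t_2)-x_\mu(t)+O(\ell)$. Thus bulk overlaps remain $O(\ell)$, the other overlaps with $\mu\ne1$ remain $O(\ell^4)$, and

$$\sum_{\mu\ne1}(1+|x_\mu|)^{n-1}\le CK\ell^{n-1}. \tag{10}$$

For $t_2<t\le N/2$, the conditional mean of $\zeta'$ is at most $K\ell^C/\sqrt N$ in absolute value. Hoeffding's inequality gives $|\zeta'|\le\sqrt K\,\ell^C$ at all these times with high probability. The first memory contributes a term with the sign of $\xi^1_t$ and size at least $K^{2/3}/2$, so it decides the update.

By the middle of the first sweep, $\xi^1\cdot\sigma\ge N/3$. From then on the first memory contributes at least $cN^{(n-1)/2}$ in the same units, while the others contribute at most a constant times (10). Their ratio tends to zero for $n\ge4$. It also does so for $n=3$, where $K\le N\ell^{-8}$.

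The state is therefore $\xi^1$ by the end of the second sweep, and the same inequality shows that it is stable. ∎
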